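# On the exact risk of the nonnegative garrote in nearly orthogonal designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonnegative (nn) garrote selects and shrinks by rescaling the least squares coefficients. For orthogonal designs and Gaussian errors, Mohammadi and van de Geer bounded its risk over the unit $\ell_\rho$ ball, $1<\rho<2$, by a multiple of $(\log n/n)^{1-\rho/2}$. We ask how far orthogonality can be relaxed. Suppose that the number of columns is of order $n$, any $o(n)$ of them are asymptotically orthogonal, and the variance inflation factors are $o(n)$. We find the asymptotic worst-case risk of the best tuned nn-garrote, including the constant, and a necessary and sufficient condition for the orthogonal rate. If all the factors are asymptotically equal to $V$, the risk is asymptotically $((1+\sqrt V)/2)^{1-\rho/2}$ times the orthogonal minimax risk for $V\ll\log^2n$, and a constant times $(V/n)^{1-\rho/2}$ for $V\gg\log^2n$. In the second range, dropping the sign constraint reduces it to order $(\log^2n/n)^{1-\rho/2}$. Under an additional eigenvalue condition, data-dependent tuning does not improve the nn-garrote.

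## 1. Introduction.

The nn-garrote of Breiman (1995) is a compromise between subset selection and ridge regression. It starts from the OLS (ordinary least squares) estimator and multiplies each coefficient by a nonnegative factor. The factors are found by a second least squares fit, so one may hope that this fit repairs a noisy start. We determine to what extent it does.

Consider the model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n),\qquad \sum_{j=1}^m|\beta_j|^\rho\le1, \tag{1}$$
where $\rho\in(1,2)$ is fixed, $X$ has rank $m$, and $G=X^TX/n$ has unit diagonal. Let $x_j$ be the columns of $X$ and $\hat\beta$ the OLS estimator. The nn-garrote is $\hat\beta_{j,G}=c_j\hat\beta_j$, where the $c_j\ge0$ minimize
$$\Big\|y-\sum_jc_j\hat\beta_jx_j\Big\|^2+2n\lambda^2\sum_j|c_j|. \tag{2}$$
Breiman's version, with the constraint $\sum_jc_j\le s$, corresponds to a data-dependent $\lambda\ge0$. If the $c_j$ in (2) may have either sign, we speak of the *signed garrote*. This is the adaptive lasso of Zou (2006) with weights $1/|\hat\beta_j|$.

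Let $L(\lambda)$ be either the squared error $\|\hat\beta_G-\beta\|^2$ or the model error $\|X(\hat\beta_G-\beta)\|^2/n$. Our theorems hold for both. With suprema over the ball in (1), put
$$R_n=\inf_{\lambda\ge0}\sup_\beta EL(\lambda),\qquad R_n^{\rm or}=\sup_\beta E\inf_{\lambda\ge0}L(\lambda).$$
The oracle risk $R_n^{\rm or}$ is a lower bound for every method of choosing $\lambda$ or $s$, including cross-validation. We write
$$a=1-\rho/2,\qquad N=n^{\rho/2},\qquad \nu_n=\big((2-\rho)\log n/n\big)^a.$$

For $G=I$, Mohammadi and van de Geer (Theorem 1) proved that $EL(\lambda)=O(\lambda^{2-\rho})$ when $\lambda=c\sqrt{\log n/n}$ and $c>\sqrt8$. See also Gao (1998) for the orthogonal case. When $m$ is of order $n$ this rate is optimal, since the minimax risk is then asymptotic to $\nu_n$ (Donoho and Johnstone (1994)). The room for improvement lies in the assumption on the design. Mohammadi and van de Geer point out that this assumption is inessential for consistency when $m$ is fixed.

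Outside the orthogonal case, Yuan and Lin (2007) and Zhang, Jeng and Liu (2008) proved consistency results for a sufficiently accurate initial estimator. Van de Geer, Bühlmann and Zhou (2011) gave error bounds for the adaptive lasso started from the lasso. Tibshirani (1996) already warned that the garrote may suffer from its reliance on the signs and sizes of the OLS coefficients. Lower bounds valid for all tuning parameters are known for the lasso (Bellec (2018), Pathak and Ma (2024)). We know of no matching upper and lower bounds for the garrote in non-orthogonal designs of growing dimension.

Let $\delta(k)=\max_{|J|\le k}\|G_{JJ}-I\|$, in operator norm. Let $V_j=(G^{-1})_{jj}\ge1$ be the variance inflation factors, and $\Gamma$ the correlation matrix of $\hat\beta$. We use the following conditions.

**(C1)** $\liminf m/n>0$, and $\delta(k_n)\to0$ whenever $k_n=o(n)$.

**(C2)** $\max_jV_j=o(n)$.

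**(C3)** $\|\Gamma\|=O(N+\max_jV_j)$.

In this paper we obtain an asymptotically exact formula for $R_n$ under (C1) and (C2). The design enters it only through the $V_j$. If (C3) also holds, then $R_n^{\rm or}\sim R_n$. The formula tells exactly which of these designs retain the orthogonal rate.

For example, take a Gaussian design with normalized columns. If $m/n\to\gamma\in(0,1)$, the risk is asymptotic to
$$\Big(\frac{1+(1-\gamma)^{-1/2}}2\Big)^a\nu_n.$$
If $\log n\ll n-m\ll n/\log^2n$, it is asymptotic to a constant times $(n-m)^{-a}$, so that the residual degrees of freedom take the place of the sample size. In both cases the lasso has risk at most $(1+o(1))\nu_n$. The loss is therefore due to the estimator.

The reason for the factor $1+\sqrt{V_j}$ is the following. An irrelevant variable enters the garrote roughly when $\hat\beta_j\,x_j^T\epsilon$ exceeds $n\lambda^2$. This product of two correlated normal variables has an exponential tail with scale $1+\sqrt{V_j}$.

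Two ideas in the proof come from earlier work. The comparison with a coordinatewise estimator follows Javanmard and Montanari (2018) and Bellec and Kuchibhotla (2019). We need a version for penalties and sign constraints that depend on the noise, uniformly in $\lambda$. The lower bound for small $\lambda$ is a form of the noise barrier of Bellec (2018).

## 2. Exact risk of the nonnegative garrote estimator.

Throughout, $Z$ is standard normal with distribution function $\Phi$, and $\eta\in(0,1)$ is fixed. Constants $C$ may change from line to line and may depend on $\rho$, $\eta$ and the sequence of designs. Inequalities involving the design are meant for large $n$. We write $u_n\ll v_n$ for $u_n=o(v_n)$. For a vector $v$, $v_J$ is obtained by setting the coordinates outside $J$ to zero.

We recall a classical fact.

**Gaussian Poincaré inequality.** *If $\zeta$ is a standard normal vector and $f$ is Lipschitz with constant $l$, then $\operatorname{Var}f(\zeta)\le l^2$.*

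We assume (C1) and (C2) unless stated otherwise. Then $\|G\|\le K$, and hence $\|I-G\|\le K$, for a constant $K\ge1$. Indeed, if $\|G\|\to\infty$ along a subsequence, split the columns into $\lceil\|G\|^{1/2}\rceil$ groups of size $o(n)$. This gives $\|G\|\le(1+o(1))\lceil\|G\|^{1/2}\rceil$, a contradiction.

It is convenient to rescale. Put
$$\theta=\sqrt n\beta,\qquad \tau=n\lambda^2,\qquad w=X^T\epsilon/\sqrt n,\qquad z=G^{-1}w,\qquad T=\sqrt n\hat\beta=\theta+z.$$
The parameter space becomes $\Theta=\{\theta:\sum_j|\theta_j|^\rho\le N\}$, on which $\|\theta\|^2\le n$. Each estimator that we consider is $\hat b/\sqrt n$, where $\hat b$ minimizes
$$\tfrac12(b-\theta)^TG(b-\theta)-w^T(b-\theta)+\operatorname{pen}(b). \tag{3}$$
Here $\operatorname{pen}(b)=\sum_j\omega_j|b_j|$ if $b_j\in\mathcal I_j$ for all $j$, and $\operatorname{pen}(b)=\infty$ otherwise. For the nn-garrote, $\omega_j=\tau/|T_j|$ and $\mathcal I_j$ is the closed half-line from $0$ that contains $T_j$. The signed garrote has the same weights and $\mathcal I_j=\mathbf R$. The lasso has constant weights and $\mathcal I_j=\mathbf R$. With $h=\hat b-\theta$, the rescaled loss $Q=nL$ is $\|h\|^2$ or $h^TGh$.

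Let $\bar b$ minimize (3) with $G$ replaced by $I$, keeping $w$ and the penalty, and put $\bar h=\bar b-\theta$. Thus $\bar b_j$ is obtained by soft thresholding $\theta_j+w_j$ at $\omega_j$ and projecting onto $\mathcal I_j$. Let $D_j$ be the absolute error when the same map is applied to $\theta_j$ itself. The map is 1-Lipschitz, so
$$\big||\bar h_j|-D_j\big|\le|w_j|,\qquad D_j\le|\theta_j|. \tag{4}$$
For both garrotes $D_j=D_j(\tau)$ is nondecreasing in $\tau$. We have $ED_j^2=r(|\theta_j|,\tau,V_j)$ for the nn-garrote and $ED_j^2=\tilde r(|\theta_j|,\tau,V_j)$ for the signed garrote, where
$$r(t,\tau,v)=E\min\Big\{t,\frac{\tau}{(t+\sqrt vZ)^+}\Big\}^2,\qquad \tilde r(t,\tau,v)=E\min\Big\{t,\frac{\tau}{|t+\sqrt vZ|}\Big\}^2.$$
A fraction with denominator zero is read as $\infty$. In particular $r(t,0,v)=t^2\Phi(-t/\sqrt v)\le\min(t^2,v)$. This is the error caused by a wrong initial sign.

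We begin with two lemmas on a single coordinate.

**Lemma 1.** *Let $\sigma^2=\max(\tau,v)$.*

*(i) For $c\ge1$, $r(t,\tau,v)\le r(t,c\tau,v)\le c^2r(t,\tau,v)$.*

*(ii) $r(t,\tau,v)\le r(t,0,v)+\min(t^2,6\tau)$.*

*(iii) If $0\le t\le\sigma$, then $r(t,\tau,v)\ge t^2/7$.*

*(iv) There is an absolute constant $A\ge1$ such that $r(t,\tau,v)\le r(\sigma,\tau,v)$ for $t\ge A\sigma$.*

**Proof.** Part (i) is immediate. For (ii), note that $r(t,\tau,v)\le r(t,0,v)+\tilde r(t,\tau,v)$ and $\tilde r\le t^2$. Put $Y=t+\sqrt vZ$. The event $|Y|\ge t/2$ contributes at most $\min(t,2\tau/t)^2\le2\tau$ to $\tilde r$. On $(-t/2,t/2)$ the density of $Y$ is at most $v^{-1/2}\Phi'(t/(2\sqrt v))\le1/t$, and
$$\int_{\mathbf R}\min(t,\tau/|x|)^2dx=4t\tau. \tag{5}$$
So $\tilde r\le6\tau$.

For (iii), the minimum in the definition of $r$ equals $t$ on $\{Z\le-1\}$ if $t^2\le v$, and on $\{Z\le0\}$ if $t^2\le\tau$. Also $\Phi(-1)>1/7$.

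Finally, splitting at $Y=t/2$ gives
$$r(x\sigma,\tau,v)\le\sigma^2\{x^2\Phi(-x/2)+4/x^2\}.$$
This is less than $\sigma^2/7$ for large $x$, so (iv) follows from (iii). □

Put $\kappa_j=1+\sqrt{V_j}$. The next lemma shows that this is the scale of the tail of $w_jz_j$.

**Lemma 2.** *There are random variables $U_j\ge|w_j|$, with $U_j^2\sim\chi_2^2$, such that*
$$(|w_j|+c)(|z_j|+1)\le\kappa_j(U_j+c)^2/2\qquad\text{for all }c\ge1, \tag{6}$$
$$E\big[(U_j+1)^21\{(U_j+1)^2>2(1+\eta)x\}\big]\le Ce^{-x}\qquad\text{for all }x\ge0. \tag{7}$$
*Moreover, for $\tau_1>0$ let*
$$p_j=\big((1-\eta)\tau_1/\sqrt{V_j}\big)^{1/2},\qquad f_j=\big(\min(w_j,z_j/\sqrt{V_j})-p_j\big)^+.$$
*Then $Ef_j^2\ge c_\eta e^{-\tau_1/\kappa_j}$, where $c_\eta>0$ depends only on $\eta$.*

**Proof.** The variables $w_j$ and $z_j$ have variances $1$ and $V_j$, and covariance $1$. Hence
$$w_j=\alpha\xi+\alpha'\xi',\qquad z_j/\sqrt{V_j}=\alpha\xi-\alpha'\xi',$$
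where $\xi,\xi'$ are independent standard normal variables, $\alpha^2=\kappa_j/(2\sqrt{V_j})\ge1/2$ and $\alpha'^2=1-\alpha^2$. (If $V_j=1$, then $\xi'$ is an auxiliary variable.) Let $U_j^2=\xi^2+\xi'^2$. Then
$$|w_j|\le U_j,\qquad |z_j|\le\sqrt{V_j}\,U_j,\qquad |w_jz_j|\le\kappa_jU_j^2/2,$$
and (6) follows by expanding both sides. For (7), bound the indicator by $\exp\{(U_j+1)^2/(2+2\eta)-x\}$. The resulting expectation is a finite constant times $e^{-x}$.

Next, $\min(w_j,z_j/\sqrt{V_j})=\alpha\xi-\alpha'|\xi'|$. So $f_j\ge1$ when $|\xi'|\le1$ and $\xi\ge p_j/\alpha+3$. Here $(p_j/\alpha)^2=2(1-\eta)\tau_1/\kappa_j$. The last claim follows because $\Phi(-x-3)\exp\{x^2/(2-2\eta)\}$ is bounded away from zero on $[0,\infty)$. □

We now compare $\hat b$ with $\bar b$. The comparison is deterministic, so the dependence of the penalty on the noise does no harm. It does not involve the smallest eigenvalue of $G$.

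**Lemma 3.** *Let $\mu=\mu_n\to\infty$, $k=\lceil n/\mu\rceil$ and $\theta\in\Theta$. Put*
$$B=\{j:\ |\theta_j|>1\ \text{ or }\ |w_j|+1+\mu>\omega_j\}.$$
*There is an $n_0$, depending only on the designs and on $(\mu_n)$, such that for $n\ge n_0$ the inequalities $|B|\le k$ and $\|w\|^2\le4Kn$ imply*
$$\big|\sqrt Q-\|\bar h\|\big|\le5\Delta,\qquad\text{where }\Delta=\delta(2k)\|\bar h\|+K\sqrt N.$$

**Proof.** For $j\notin B$ we have $\bar b_j=0$. So $\bar h=\bar h_B-\theta_{B^c}$, with $\|\theta_{B^c}\|^2\le N$. Also $\|\bar h\|\le2\|\theta\|+\|w\|\le C\sqrt n$, and hence $\Delta\le C\sqrt n$.

Put $d=\hat b-\bar b$ and $q=\sum_{j\notin B}|d_j|$. The vectors $g=w-Gh$ and $\bar g=w-\bar h$ are subgradients of the penalty at $\hat b$ and $\bar b$. The penalty is convex and separable, so $(g_j-\bar g_j)d_j\ge0$ for every $j$. For $j\notin B$ we have $g_jd_j=\omega_j|d_j|$ and $|\bar g_j|=|w_j+\theta_j|\le\omega_j-\mu$. Since $g-\bar g=(I-G)\bar h-Gd$, summation gives
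$$d^TGd+\mu q\le d^T(I-G)\bar h. \tag{8}$$

Let $J$ consist of $B$ and the indices of the $k$ largest $|d_j|$ outside $B$. Then $|J|\le2k$ and $\|d_{J^c}\|\le q/\sqrt k$. As $\delta(2k)\to0$,
$$\|d_J\|\le2\|G^{1/2}d_J\|\le2\|G^{1/2}d\|+2\sqrt K\,q/\sqrt k. \tag{9}$$
By the decomposition of $\bar h$, the right side of (8) is at most $\Delta\|d_J\|+K\|\bar h\|q/\sqrt k$. By (9), this is at most $2\Delta\|G^{1/2}d\|+C\sqrt\mu\,q$. For large $n$ we obtain
$$\|G^{1/2}d\|^2+\mu q/2\le2\Delta\|G^{1/2}d\|.$$
Thus $\|G^{1/2}d\|\le2\Delta$ and $q\le2\Delta^2/\mu$. It follows that $q/\sqrt k\le C\Delta/\sqrt\mu$, and (9) gives $\|d\|\le5\Delta$. This settles the squared error. For the model error it remains to observe that
$$\big|\|G^{1/2}\bar h\|-\|\bar h\|\big|\le\delta(2k)\|\bar h_B\|+(1+\sqrt K)\sqrt N\le2\Delta.\qquad\Box$$

Define the function $H$ and the critical value $\tau_*$ by
$$H(\tau)=\sum_{j=1}^m\exp\Big(-\frac{\tau}{1+\sqrt{V_j}}\Big),\qquad H(\tau_*)=N. \tag{10}$$
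Then
$$\min_j\kappa_j\,\log(m/N)\le\tau_*\le\max_j\kappa_j\,\log(m/N). \tag{11}$$
Since $\log(m/N)\sim a\log n$, we have $1\ll\tau_*\ll n$. Lemma 4 shows that above $\tau_*$ the irrelevant variables cost little.

**Lemma 4.** *Consider either garrote with a deterministic $\tau\ge(1+\eta)\tau_*$, or the lasso with $\omega_j^2=2(1+\eta)a\log n$. Uniformly in $\theta\in\Theta$,*
$$(EQ)^{1/2}\le(1+o(1))(E\|D\|^2)^{1/2}+C\sqrt N.$$

**Proof.** Let $S=\{j:|\theta_j|>1\}$. By (4),
$$\|\bar h\|\le\|D\|+\|w_S\|+\|\theta_{S^c}\|+\|\bar b_{S^c}\|.$$
Here $E\|w_S\|^2=|S|\le N$ and $\|\theta_{S^c}\|^2\le N$. For $j\notin S$ we have $|\bar b_j|\le U_j+1$. For the garrotes, $\bar b_j\ne0$ then requires $(|w_j|+1)(|z_j|+1)>\tau$. So (6), and (7) with $x=\tau_*/\kappa_j$, give
$$E\|\bar b_{S^c}\|^2\le CH(\tau_*)=CN.$$
For the lasso the bound $CN$ follows from (7) with $x=a\log n$. By Minkowski's inequality,
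$$(E\|\bar h\|^2)^{1/2}\le(E\|D\|^2)^{1/2}+C\sqrt N. \tag{12}$$

Let $\Omega$ be the event that $\|\epsilon\|^2\le4n$ and $|z_j|\le4\sqrt{V_j\log n}$ for all $j$. Then $P(\Omega^c)=O(n^{-7})$, and $\|w\|^2\le4Kn$ on $\Omega$. Take $\mu=(\log n)^{1/4}$.

By (10), at most $Nn^{a/2}=n^{1-a/2}$ indices satisfy $\tau_*/\kappa_j\le(a/2)\log n$. Let $j\notin S$ be any other index. On $\Omega$ we have $|T_j|\le4\kappa_j\sqrt{\log n}$, and so $\omega_j\ge(a/8)\sqrt{\log n}$. This also holds for the lasso. Hence $j\in B$ forces $|w_j|\ge(a/9)\sqrt{\log n}$. Consequently, on $\Omega$,
$$|B|\le N+n^{1-a/2}+Cn/\log n\le n/\mu.$$
Lemma 3 and (12) now give the required bound for $(E[Q1_\Omega])^{1/2}$.

Up to an additive constant, (3) equals $\frac12\|G^{1/2}(b-T)\|^2+\operatorname{pen}(b)$. Comparison with $b=0$ shows that
$$\|G^{1/2}h\|\le\|G^{1/2}\theta\|+2\|G^{1/2}z\|\le\sqrt{Kn}+2\|\epsilon\|.$$
Also $\|G^{-1}\|\le\sum_jV_j\le n^2$. So $EQ^2=O(n^6)$ for both losses, and $E[Q1_{\Omega^c}]\to0$ by the Cauchy–Schwarz inequality. □

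We turn to lower bounds. First we show that a small $\tau$ lets in too much noise.

**Lemma 5.** *Consider either garrote. Let $\theta$ have support $S$ and let $\tau_1>0$. There is a random variable $F\ge0$ such that $Q(\tau)\ge F^2/K^2$ simultaneously for all $\tau\le(1-\eta)\tau_1$, and*
$$EF^2\ge c_\eta(H(\tau_1)-|S|),\qquad \operatorname{Var}F\le K+\|\Gamma\|.$$

**Proof.** Let $F^2=\sum_{j\notin S}f_j^2$, with $f_j$ as in Lemma 2. That lemma gives the bound on $EF^2$.

Suppose that $j\notin S$ and $f_j>0$. Then $T_j=z_j>p_j\sqrt{V_j}$, so $\omega_j\le p_j$ and $\mathcal I_j\supset[0,\infty)$. The $j$th coordinate of any subgradient of the penalty is therefore at most $p_j$. Applied to $w-Gh$, this gives $(Gh)_j\ge w_j-p_j\ge f_j$. Hence $F^2\le\|Gh\|^2\le K^2Q$.

The vectors $w$ and $(z_j/\sqrt{V_j})_j$ are linear images of the standard normal vector $G^{-1/2}w$. The two maps have squared norms $\|G\|$ and $\|\Gamma\|$. So $F$ is a Lipschitz function of that vector with squared constant at most $K+\|\Gamma\|$, and the Poincaré inequality applies. □

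A large $\tau$, on the other hand, produces bias. The next lemma combines the two effects.

**Lemma 6.** *Consider either garrote. Let $\tau_1>0$ and $\theta\in\Theta$ depend on $n$, with all nonzero $|\theta_j|$ larger than $1$. Put $\tau_0=(1-\eta)\tau_1$ and $W=E\|D(\tau_0)\|^2$. Suppose that*
$$\|\theta\|^2=O(W),\qquad N\ll W\ll H(\tau_1)\ll n.$$
*Then $\inf_\tau EQ(\tau)\ge(1-o(1))W$. If also $\|\Gamma\|\ll H(\tau_1)$, then $E\inf_\tau Q(\tau)\ge(1-o(1))W$.*

**Proof.** The support $S$ of $\theta$ has at most $N$ elements. Put $x=\frac12\log(n/H(\tau_1))$ and $\mu=x^{1/4}$, so that $1\ll x\le\log n$. Let $B$ be the set in Lemma 3 at $\tau=\tau_0$.

At most $H(\tau_1)e^x=ne^{-x}$ indices have $\tau_1/\kappa_j\le x$. For any other $j\notin S$, (6) shows that $j\in B$ implies $(U_j+1+\mu)^2>2(1-\eta)x$, and hence $U_j^2>(1-\eta)x$. Thus
$$E|B|\le N+2ne^{-(1-\eta)x/2}\ll n/\mu.$$
By Markov's inequality, the hypotheses of Lemma 3 hold on an event $\Omega$ with $P(\Omega)\to1$. As $\tau$ increases, $B$ can only shrink and $D_j$ can only grow. So, by Lemma 3 and (4), on $\Omega$ and for all $\tau\ge\tau_0$,
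$$(1-5\delta(2k))\|D(\tau_0)\|\le\sqrt{Q(\tau)}+\|w_S\|+5K\sqrt N. \tag{13}$$
Moreover,
$$E[\|D(\tau_0)\|^21_\Omega]\ge W-\|\theta\|^2P(\Omega^c)=(1-o(1))W.$$
Minkowski's inequality and $N\ll W$ now give $E\inf_{\tau\ge\tau_0}Q(\tau)\ge(1-o(1))W$. For $\tau\le\tau_0$, Lemma 5 gives $EQ(\tau)\ge EF^2/K^2\gg W$. This proves the first claim.

Under the additional assumption, $\operatorname{Var}F\ll EF^2$. Hence the event $\{F^2\ge K^2\|\theta\|^2\}$ has probability tending to one. On it, $Q(\tau)\ge\|\theta\|^2\ge\|D(\tau_0)\|^2$ for all $\tau\le\tau_0$. After intersecting $\Omega$ with this event, (13) holds for every $\tau\ge0$, and the same argument proves the second claim. □

We can now give the main result. Define
$$M(\tau)=\sup_{\theta\in\Theta}\sum_{j=1}^mr(|\theta_j|,\tau,V_j).$$
Like $\tau_*$, this function depends on the design only through $V_1,\dots,V_m$.

**Theorem 1.** *In the model (1), under (C1) and (C2), the nn-garrote satisfies*
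$$R_n\sim M(\tau_*)/n,$$
*where $\tau_*$ is defined by (10). If (C3) also holds, then $R_n^{\rm or}\sim M(\tau_*)/n$.*

**Proof.** Write $M_*=M(\tau_*)$. We first record some bounds on $M$. By Lemma 1(ii) and the inequality $\min(t^2,u)\le t^\rho u^a$,
$$M(\tau)\le M(0)+N(6\tau)^a,\qquad M(0)\le\sup_{\theta\in\Theta}\sum_j\min(\theta_j^2,V_j)\le N\max_jV_j^a. \tag{14}$$
By Lemma 1(iii),
$$M(\tau)\ge\|\theta\|^2/7\quad\text{if }\theta\in\Theta\text{ and }\theta_j^2\le\max(\tau,V_j)\text{ for all }j. \tag{15}$$
Suppose that $1\le u\le n$ and that at least $\lfloor Nu^{-\rho/2}\rfloor$ indices have $\max(\tau,V_j)\ge u$. Putting $\theta_j=\sqrt u$ at that many of them, we get
$$M(\tau)\ge Nu^a/14. \tag{16}$$
These bounds, (C2) and $1\ll\tau_*\ll n$ imply
$$M_*\ge N\tau_*^a/14,\qquad M_*\ge\max_jV_j/7,\qquad N\ll M_*\ll n. \tag{17}$$

For the upper bound take $\tau=(1+\eta)\tau_*$. Lemmas 4 and 1(i) give
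$$nR_n^{\rm or}\le nR_n\le((1+\eta)^2+o(1))M_*.$$

For the lower bound we look for $\tau_1\in(0,\tau_*]$ such that, with $\tau_0=(1-\eta)\tau_1$,
$$M_*\ll H(\tau_1)\ll n,\qquad M(\tau_0)\ge((1-\eta)^4-o(1))M_*. \tag{18}$$
By passing to subsequences, it suffices to treat two cases.

Suppose first that $N\tau_*^a\ll M_*$. Then $M(0)\sim M_*$ by (14). Define $\tau_1$ by $H(\tau_1)=\sqrt{nM_*}$. This value lies between $H(\tau_*)=N$ and $H(0)=m$, so $0<\tau_1\le\tau_*$, and (18) holds.

Suppose next that $M_*\le C_0N\tau_*^a$ for a constant $C_0$, and take $\tau_1=(1-\eta)\tau_*$. The second part of (18) follows from Lemma 1(i). Hölder's inequality gives $H(\tau_1)\le m^\eta N^{1-\eta}\ll n$. Now apply (16) with $u=C_1\tau_*$, where $C_1^a>14C_0$. It shows that fewer than $Nu^{-\rho/2}\le N/2$ indices have $V_j\ge C_1\tau_*$. The other indices therefore contribute at least $N/2$ to $H(\tau_*)$, and they satisfy $\tau_*/\kappa_j\ge\sqrt{\tau_*}/C$. Hence
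$$H(\tau_1)\ge\frac N2\exp(\eta\sqrt{\tau_*}/C)\gg N\tau_*^a,$$
and (18) holds again.

Choose $\theta\in\Theta$ attaining $M(\tau_0)$ to within $1$, and put $\sigma_j^2=\max(\tau_0,V_j)$. Whenever $|\theta_j|>A\sigma_j$, replace $\theta_j$ by $\sigma_j$. By Lemma 1(iv) this does not decrease the sum in the definition of $M(\tau_0)$. Then replace the coordinates with $|\theta_j|\le1$ by zero, which decreases the sum by at most $N$. For the resulting $\theta$,
$$M(\tau_0)-N-1\le W\le M_*.$$
Applying (15) to $\theta/A$ gives $\|\theta\|^2\le7A^2M(\tau_0)$. By (17) and (18), Lemma 6 applies, and
$$nR_n\ge((1-\eta)^4-o(1))M_*.$$
Under (C3) we have $\|\Gamma\|=O(M_*)\ll H(\tau_1)$, so the same bound holds for $nR_n^{\rm or}$. Since $\eta$ is arbitrary, the theorem follows. □

The first consequence says exactly when the orthogonal rate survives.

**Corollary 1.** *Under (C1) and (C2), $R_n=O((\log n/n)^a)$ if and only if there is a constant $C>0$ such that, for all large $n$,*
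$$\sum_{j=1}^mn^{-C/\sqrt{V_j}}\le n^{\rho/2}\qquad\text{and}\qquad\sum_{j:\,V_j>C\log n}V_j\le Cn^{\rho/2}(\log n)^a.$$

**Proof.** By Theorem 1 the rate is equivalent to $M_*=O(N(\log n)^a)$. Both conditions become weaker as $C$ increases. Since $\sqrt{V_j}\le\kappa_j\le2\sqrt{V_j}$, the first holds for some $C$ exactly when $\tau_*=O(\log n)$. Sufficiency follows from (14), on splitting the sum there according to whether $V_j>C\log n$.

Conversely, let $M_*\le C_0N(\log n)^a$. Then $\tau_*=O(\log n)$ by (17). Take $C^a>14C_0$ and $J=\{j:V_j>C\log n\}$. Suppose that $\sum_{j\in J}V_j^{\rho/2}>N$. By (C2), the sum over some subset of $J$ lies in $[N/2,N]$. Taking $\theta_j=\sqrt{V_j}$ on this subset in (15) gives $M_*\ge N(C\log n)^a/14$, a contradiction. So the vector with coordinates $\sqrt{V_j}\,1\{j\in J\}$ belongs to $\Theta$, and (15) gives $\sum_{j\in J}V_j\le7M_*$. □

When the variance inflation factors are nearly equal, the formula becomes explicit. Put
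$$\Psi(\tau,v)=\sup_{t>0}t^{-\rho}r(t,\tau,v),\qquad A_\rho=\sup_{t>0}t^{2-\rho}\Phi(-t).$$

**Theorem 2.** *Assume (C1) and $\max_j|V_j/V-1|\to0$, where $V$ may depend on $n$ and $1\le V\ll n$. Then*
$$R_n\sim n^{-a}\,\Psi\big(a(1+\sqrt V)\log n,\ V\big).$$
*In particular,*
$$R_n\sim\begin{cases}\Big(\dfrac{1+\sqrt V}2\Big)^a\nu_n&\text{if }V\ll\log^2n,\\[2mm] A_\rho\,(V/n)^a&\text{if }V\gg\log^2n.\end{cases}$$
*Under (C3) the same holds for $R_n^{\rm or}$.*

**Proof.** By (11), $\tau_*\sim a(1+\sqrt V)\log n$. Rescaling $t$ shows that $\Psi(c\tau,cv)=c^a\Psi(\tau,v)$. Together with Lemma 1(i), this shows that changing the arguments of $\Psi$ by factors $1+o(1)$ changes its value by a factor $1+o(1)$. Hence
$$M_*\le N\max_j\Psi(\tau_*,V_j)\sim N\Psi(\tau_*,V).$$

Let $\sigma^2=\max(\tau_*,V)$, so that $1\ll\sigma^2\ll n$. By Lemma 1,
$$\Psi(\tau_*,V)\ge\sigma^{2a}/7,\qquad t^{-\rho}r(t,\tau_*,V)\le\min(t^{2a},7\sigma^2t^{-\rho}).$$
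The supremum defining $\Psi(\tau_*,V)$ is therefore attained at some $t\in[\sigma/C,C\sigma]$, and there $r(t,\tau_*,V)$ is of order $t^2$. The total variation distance between $N(0,V_j)$ and $N(0,V)$ tends to zero uniformly in $j$, so $r(t,\tau_*,V_j)=r(t,\tau_*,V)+o(t^2)$. Giving the value $t$ to $\lfloor Nt^{-\rho}\rfloor\sim Nt^{-\rho}$ coordinates, we obtain $M_*\ge(1-o(1))N\Psi(\tau_*,V)$. Theorem 1 gives the first claim.

As $u\to0$, bounded convergence gives
$$r(t,1,u)\to\min(t,1/t)^2,\qquad r(t,u,1)\to t^2\Phi(-t),$$
uniformly on compact subsets of $(0,\infty)$. By scaling, $\Psi(\tau_*,V)\sim\tau_*^a$ if $V\ll\tau_*$, and $\Psi(\tau_*,V)\sim A_\rho V^a$ if $V\gg\tau_*$. It remains to note that $V/\tau_*$ is of order $\sqrt V/\log n$. □

**Remark 1.** Let $V$ be constant in Theorem 2 and $\lambda=c\sqrt{\log n/n}$, as in Mohammadi and van de Geer. If $c^2>a(1+\sqrt V)$, Lemma 4 and the preceding proof give $\sup_\beta EL\le(1+o(1))\lambda^{2-\rho}$. If $0<c^2<a(1+\sqrt V)$, Lemma 5 gives $EL\ge n^{-c^2/(1+\sqrt V)-o(1)}$ at $\beta=0$, which exceeds $\lambda^{2-\rho}$ by a power of $n$. For $V=1$ the boundary is the familiar $c=\sqrt{2-\rho}$. No single $c$ works for all fixed $V$.

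**Remark 2.** Condition (C2) is necessary for uniform consistency in squared error, whatever the design. If $\beta$ is the $j$th unit vector, then $\hat\beta_j<0$ with probability $\Phi(-\sqrt{n/V_j})$. On this event $\|\hat\beta_G-\beta\|\ge1$ for every $\lambda$.

The next theorem separates the cost of the OLS weights from that of the OLS signs. Let $R_n^{\rm lasso}$ and $R_n^{\rm signed}$ be the analogues of $R_n$ for the lasso and the signed garrote. Part (i) is included only as a benchmark.

**Theorem 3.** *(i) Under (C1) and (C2), $R_n^{\rm lasso}\le(1+o(1))\nu_n$.*

*(ii) Assume (C1), $\max_j|V_j/V-1|\to0$ and $\log^2n\ll V\ll n$. Then*
$$R_n^{\rm signed}\sim\tilde A_\rho\Big(\frac{a^2\log^2n}n\Big)^a,\qquad \tilde A_\rho=\sup_{t>0}t^{-\rho}E\min(t,1/|Z|)^2<\infty.$$

**Proof.** For the lasso in Lemma 4, $D_j=\min(|\theta_j|,\omega_j)$, so $\|D\|^2\le N(2(1+\eta)a\log n)^a$. Letting $\eta\to0$ gives (i).

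By (5), $E\min(t,1/|Z|)^2\le\min(t^2,2t)$. Since $1<\rho<2$, the supremum $\tilde A_\rho$ is finite and is attained at some $t_0>0$. Put $\ell=a\log n$. If $\tau=c\tau_*$ with $c>0$ fixed, then $\ell_j=\tau/\sqrt{V_j}\sim c\ell$ and $u_j=\ell_j/\sqrt{V_j}\to0$, uniformly in $j$. Also
$$\tilde r(\ell_jt,\tau,V_j)=\ell_j^2\,E\min(t,1/|Z+u_jt|)^2. \tag{19}$$
As $|Z+u_jt|$ is stochastically larger than $|Z|$, this is at most $\tilde A_\rho\ell_j^{2a}(\ell_jt)^\rho$. Lemma 4 with $c=1+\eta$ gives
$$nR_n^{\rm signed}\le(1+o(1))\tilde A_\rho N((1+\eta)\ell)^{2a}.$$

For the lower bound take $\tau_1=(1-\eta)\tau_*$ and $c=(1-\eta)^2$, so that $\tau_0=c\tau_*$. Let $\lfloor N(c\ell t_0)^{-\rho}\rfloor$ coordinates of $\theta$ equal $c\ell t_0$, and let the others vanish. By (19) and bounded convergence, $W\sim\tilde A_\rho N(c\ell)^{2a}$. Moreover $\|\theta\|^2=O(W)$ and $H(\tau_1)=Nn^{a\eta+o(1)}$. So Lemma 6 gives $nR_n^{\rm signed}\ge(1-o(1))W$. Letting $\eta\to0$ completes the proof. □

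Thus, in this setting, the weights cost only a power of $\log n$, while nonnegativity can cost a power of $n$. We finish by showing that all these regimes occur for independent predictors.

**Corollary 2.** *Let $X_0$ have independent $N(0,1)$ entries, independent of $\epsilon$, and obtain $X$ by rescaling its columns to length $\sqrt n$. Suppose that $\liminf m/n>0$ and $n-m\gg\log n$. For the risks conditional on $X$, Theorems 2 and 3 hold in probability with $V=n/(n-m)$, including the statement on $R_n^{\rm or}$. In particular, if $\log n\ll n-m\ll n/\log^2n$, then*
$$(n-m)^{1-\rho/2}R_n^{\rm or}\to A_\rho\quad\text{in probability}.$$

**Proof.** It suffices to verify the conditions uniformly on sets of designs whose probability tends to one.

The singular values of an $n\times k$ standard Gaussian matrix, $k\le n$, lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Take $t^2=2k\log(em/k)+4\log n$ and a union bound over all sets of $k$ columns and all $k\le m$. The total failure probability is at most $2/n$. Outside this event the columns of $X_0$ have length $(1+o(1))\sqrt n$ uniformly, and (C1) holds.

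Next, $V_j$ is the squared length of the $j$th column of $X_0$ divided by its squared distance from the span of the others. The denominator has the $\chi^2_{n-m+1}$ distribution. Since $n-m\gg\log n$, the chi-square tail bound and a union bound give $\max_j|V_j/V-1|\to0$ in probability.

Finally, Rudelson and Vershynin (2009, Theorem 1.1) show that the smallest singular value of $X_0$ is at most $u(\sqrt n-\sqrt{m-1})$ with probability at most $(Cu)^{n-m+1}+e^{-cn}$, for absolute constants $C,c>0$ and all $u>0$. Taking $u=1/(2C)$, we get $\|G^{-1}\|=O(V^2)$ with probability tending to one. Then $\|\Gamma\|\le\|G^{-1}\|/\min_jV_j=O(V)$, which gives (C3). □

## References

Bellec, P. C. (2018), The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C. and Kuchibhotla, A. K. (2019), First order expansion of convex regularized estimators. *Advances in Neural Information Processing Systems*, **32**.

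Breiman, L. (1995), Better subset regression using the nonnegative garrote. *Technometrics*, **37**, 373–384.

Davidson, K. R. and Szarek, S. J. (2001), Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Donoho, D. L. and Johnstone, I. M. (1994), Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*, **99**, 277–303.

Gao, H.-Y. (1998), Wavelet shrinkage denoising using the non-negative garrote. *J. Comput. Graph. Statist.*, **7**, 469–488.

Javanmard, A. and Montanari, A. (2018), Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, **46**, 2593–2622.

Mohammadi, L. and van de Geer, S., On nonnegative garrote estimator in a linear regression model. Manuscript.

Pathak, R. and Ma, C. (2024), On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Rudelson, M. and Vershynin, R. (2009), Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, **62**, 1707–1739.

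Tibshirani, R. (1996), Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. B*, **58**, 267–288.

Van de Geer, S., Bühlmann, P. and Zhou, S. (2011), The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). *Electron. J. Statist.*, **5**, 688–749.

Yuan, M. and Lin, Y. (2007), On the non-negative garrotte estimator. *J. Roy. Statist. Soc. B*, **69**, 143–161.

Zhang, J., Jeng, X. J. and Liu, H. (2008), Some two-step procedures for variable selection in high-dimensional linear regression. arXiv:0810.1644.

Zou, H. (2006), The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, **101**, 1418–1429.
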